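\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\mb}{\mathbb}
\newcommand{\mc}{\mathcal}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\MOE}{H_{\min}}
\newcommand{\bU}{{\boldsymbol U}}
\newcommand{\bs}{{\boldsymbol\sigma}}
\newcommand{\bp}{{\boldsymbol\pi}}
\newcommand{\free}{\mathrm{free}}

\title{An elementary proof of minimum output entropy nonadditivity\\
for random and deterministic permutation channels}
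\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lovitz and Wu proved that channels generated by permutations can violate additivity of the
minimum output entropy. They gave a deterministic polynomial-time construction and an
existence bound of \(5.422\times10^{116216}\) on the number of permuted points. Their proof
rests on three strong-convergence theorems and a numerical optimization.

We give an elementary proof of their main theorem, using a different channel. We attach
nearly orthogonal vectors to the \(k\) branches of Hastings' channel. This shrinks the
one-copy entropy deficit by a power of \(k\), while our bound on the two-copy deficit loses
only a constant factor. A crude estimate for random permutations is then enough, and it
follows from a union bound over pairs of subsets.

For \(k=2^{120}\) and \(N\ge2^{840}\), a \(k\)-tuple of independent uniform permutations of
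\(N\) points gives a violation with probability at least \(1-2/N\). Repeating one fixed tuple
gives a deterministic violation, generated by two permutations, for every
\(N\ge10^{289}\). The output dimension is \(k\), and the gap we prove is only \(14/k\).
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:introduction}

An entangled input can make the joint output of two independent quantum channels less mixed
than any product input can. The relevant quantity is the minimum output entropy
\[
  \MOE(\Phi):=\inf_\rho H(\Phi(\rho)),\qquad H(\rho):=-\Tr(\rho\log\rho).
\]
Shor~\cite{Shor} showed that it is additive for all channels if and only if the Holevo
information is. A violation therefore implies that entangled codewords can raise the rate of
classical communication. After the R\'enyi counterexamples of Hayden and
Winter~\cite{HaydenWinter}, Hastings~\cite{Hastings} used Haar-random unitaries to find
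channels with
\begin{equation}\label{eq:violation}
  \MOE(\Phi\otimes\overline\Phi)<2\MOE(\Phi).
\end{equation}
Later proofs used Dvoretzky's theorem~\cite{ASW}, free compressions~\cite{BCN}, and
Haagerup's inequality~\cite{Collins}.

Lovitz and Wu~\cite{LW} replaced the Haar unitaries by permutations. They start from the free
limit of~\cite{BCN} and approximate it in three ways: randomly by the theorem of Bordenave and
Collins~\cite{BC}, deterministically by the algorithm of O'Donnell and Wu~\cite{OW}, and
quantitatively by the estimates of Chen, Garza-Vargas, Tropp, and van Handel~\cite{CGTV}.
Zhen, Zhu, Chen, and Wang~\cite{ZZCW} combined~\cite{OW} with Haagerup's inequality instead.

Shou and Gorshkov~\cite{SG} then avoided strong convergence. Their closed-form example uses
Haagerup's inequality, a finite quotient of a free group, a net of observables, and a damping
operator. It needs more than \(10^{24}\) input qubits, and the explicit examples
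of~\cite{CLWa} and~\cite{ZCW} need about \(10^{24}\) and \(4\times10^7\). None of these sizes
meets the bound of~\cite{LW}, which amounts to fewer than \(4\times10^5\) qubits. Wu~\cite{Wu}
reached \(50\) qubits using error-correcting codes. Five-qubit examples, whose proofs rely on
computer-verified certificates, are due to Fang~\cite{Fang} and to Cheng, Lovitz, and
Wu~\cite{CLWb}. Our account of~\cite{CLWa,ZCW,Wu} follows these last two papers.

In this paper we change the channel so that a much weaker one-copy estimate suffices, and we
prove that estimate directly.

\begin{theorem}[Main result]\label{thm:main}
Let \(k=2^{120}\). All channels below have output dimension \(k\).
\begin{enumerate}[label=\textup{(\roman*)}]
\item There are a deterministic channel \(\Phi_\infty\) with infinite-dimensional input and
an output state \(\rho_\infty\) of \(\Phi_\infty\otimes_{\max}\overline\Phi_\infty\) with
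\(H(\rho_\infty)<2\MOE(\Phi_\infty)\).
\item For each \(N\ge2\) there is a finite-dimensional channel \(\Phi_N\), generated by two
permutations of \(N\) elements, such that \(\MOE(\Phi_N)\to\MOE(\Phi_\infty)\). It satisfies
\eqref{eq:violation} whenever \(N\ge2^{960}\).
\item A deterministic algorithm produces \(\Phi_N\) in time polynomial in \(N\).
\item If \(N\ge2^{840}\) and \(\bs\) consists of \(k\) independent uniform permutations of
\(N\) elements, then the channel \(\Phi^\bs\) defined below satisfies \eqref{eq:violation}
with probability at least \(1-2/N\).
\end{enumerate}
Each of these violations has gap greater than \(14/k\).
\end{theorem}

Parts (i)--(iii) contain every assertion of \cite[Theorem~1.1]{LW}. Two permutations replace
\(57{,}836{,}025\), and the size \(2^{960}<10^{289}\) replaces \(5.422\times10^{116216}\).
Part (iv) is the counterpart of their random counterexamples.

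\subsection{Construction of the channel}\label{subsec:construction}

Throughout the paper,
\[
  q:=2^{24},\qquad k:=q^5=2^{120},\qquad \ell:=\log_2k=120.
\]
List the polynomials of degree at most four over \(\mb F_q\) as \(f_0,\ldots,f_{k-1}\), and
define the unit vectors
\[
  v_i:=\frac1{\sqrt q}\sum_{a\in\mb F_q}e_a\otimes e_{f_i(a)}\in\mb C^{q^2}.
\]
We call them \emph{tags}. Two of the polynomials agree in at most four points, so
\begin{equation}\label{eq:tags}
  0\le\ip{v_i}{v_j}\le4/q\qquad(i\ne j).
\end{equation}
This family is well known; see~\cite{NW,DeVore}.

Let \(\bU=(U_0,\ldots,U_{k-1})\) be unitaries on a Hilbert space \(\mc K\ne0\). The channel
\(\Phi^\bU\) applies the isometry
\begin{equation}\label{eq:isometry}
  x\longmapsto\frac1{\sqrt k}\sum_i e_i\otimes U_ix\otimes v_i
\end{equation}
and keeps the first factor \(\mb C^k\). Its Heisenberg form is
\begin{equation}\label{eq:channel}
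  \Gamma^\bU(A)=\frac1k\sum_{i,j}A_{ij}\ip{v_i}{v_j}\,U_i^*U_j,\qquad A\in M_k.
\end{equation}
Without the tags, this is the complement of a mixed-unitary channel, as
in~\cite{Hastings,Collins}.

For a \(k\)-tuple \(\bs\) of permutations of a set, not all trivial, let \(P_i\) be the
permutation unitaries. Let \(\mc K_\bs\) be the orthogonal complement of their common fixed
vectors. We write \(\Phi^\bs\) for the channel with \(U_i=P_i|_{\mc K_\bs}\). For a transitive
tuple on \([N]\) we have \(\mc K_\bs=\one^\perp\), as in~\cite{LW}. The channel
\emph{generated by two permutations} \(\alpha,\beta\) is \(\Phi^\bs\) with
\begin{equation}\label{eq:two-generators}
  \sigma_i=\beta^{-i}\alpha\beta^i,\qquad0\le i<k.
\end{equation}

\subsection{Overview of the methods}\label{subsec:methods}

As in~\cite{Collins,ZZCW}, the one-copy outputs are controlled by
\begin{equation}\label{eq:defect}
  \delta(\bU):=\sup_{x\in\mc K,\ \|x\|=1}
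  \Bigl(\sum_{i\ne j}|\ip{U_ix}{U_jx}|^2\Bigr)^{1/2}.
\end{equation}
For the untagged channel, the one-copy entropy is at least \(\log k-\delta^2/k\), and the
Bell input gives entropy at most \(2\log k-(\log k)/k\). This yields a violation when
\(2\delta^2<\log k\). An estimate for \(\delta\) that loses even one logarithm is of no use
there.

The tags multiply each off-diagonal output entry by at most \(4/q\). On the other hand, the
\(q^5\) vectors \(v_i\otimes v_i\) lie in a space of dimension \(q^4\), so the Bell input
still saves \((\log q)/k\). It now suffices that
\[
  \delta\le q/4=k^{1/5}/4.
\]
This observation is the main point of the paper. We have not seen it in earlier work. The
closest statement we know is \cite[Proposition~1]{CLWb}, which also bounds a two-copy entropy
by a dimension count.

With this much room, logarithms are harmless. We show that random permutations satisfy
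\(\delta\le200\ell^2\), first for indicator vectors by a union bound, and then for all vectors
by integrating over level sets. Estimating spectra through pairs of sets goes back to Kahn and
Szemer\'edi~\cite{FKS}. The second step is a version of the converse to the expander mixing
lemma of Bilu and Linial~\cite{BL}.

\subsection{Discussions and organization}\label{subsec:discussion}

\begin{itemize}
\item \textbf{The limit and the algorithm.} We prove (i)--(iii) by taking disjoint copies of
one good tuple. Thus \(\Phi_\infty\) is an infinite amplification of a finite channel, and
\(\MOE(\Phi_N)\) is eventually constant. The tuple comes from a search whose cost is enormous
but independent of \(N\).
\item \textbf{A free limit.} The limit used in~\cite{LW} acts on a factor of type
\(\mathrm{II}_1\). Section~\ref{subsec:free} shows that such a limit can be had here too, at
the price of Haagerup's inequality and the damping operator of~\cite{SG}. The proof of
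Theorem~\ref{thm:main} does not use that subsection.
\item \textbf{What strong convergence adds.} The construction of~\cite{LW} has output
dimension \(195\) and a much larger gap. It also identifies the limiting output body of the
random channels. We do not recover these further features.
\end{itemize}

Section~\ref{sec:preliminaries} lists the standard facts we use. Section~\ref{sec:channel}
proves the two entropy estimates. Section~\ref{sec:permutations} bounds \(\delta\) for
permutations and deduces the theorem.

\section{Preliminaries}\label{sec:preliminaries}

Logarithms are natural unless a base is shown. We write \(\|\cdot\|\) for the Euclidean norm
of a vector and the operator norm of an operator, and \(\tr_k=\frac1k\Tr\).

\paragraph{Channels.}
A channel \(\Phi\) with input von Neumann algebra \(\mc M\subseteq\mc B(\mc K)\) is given by a
unital completely positive map \(\Gamma:M_k\to\mc M\). A state \(\omega\) has the output
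determined by \(\Tr(A\Phi(\omega))=\omega(\Gamma(A))\). Unless stated otherwise,
\(\mc M=\mc B(\mc K)\). Every state is a weak-\(*\) limit of convex combinations of vector
states.

The conjugate channel has Heisenberg form
\(\overline\Gamma(A)=\overline{\Gamma(\overline A)}\). Since the tags are real, the conjugate
of \(\Phi^\bU\) is the channel of the tuple \((\overline U_i)\). The inputs of
\(\Phi\otimes_{\max}\overline\Phi\) are the states of \(\mc M\otimes_{\max}\overline{\mc M}\),
and every unit vector of \(\mc K\otimes\overline{\mc K}\) defines one.

\paragraph{Entropy.}
The two marginals of a pure state have equal entropy. For states \(\rho,\rho_a\) and a
probability vector \((p_a)\),
\begin{equation}\label{eq:entropy}
  -\log\Tr\rho^2\le H(\rho)\le\log\rank\rho,\qquad
  H\Bigl(\sum_ap_a\rho_a\Bigr)\le\sum_ap_a\bigl(H(\rho_a)-\log p_a\bigr).
\end{equation}
The first two inequalities follow from Jensen's inequality, and the last is
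\cite[Theorem~11.10]{NC}.

\paragraph{Probability.}
Hoeffding's lemma~\cite{Hoeffding} states that \(\mb Ee^{t(z-\mb Ez)}\le e^{t^2/8}\) for a
random variable \(z\in[0,1]\) and \(t\in\mb R\). If \(g\) is a standard Gaussian vector in the
range of an orthogonal projection \(\Pi\) on \(\mb R^N\), then
\begin{equation}\label{eq:gaussian}
  \mb Ee^{\sqrt2\ip gw}=e^{\|\Pi w\|^2}\quad(w\in\mb R^N),\qquad
  \mb Ee^{\|g\|^2/4}=2^{(\rank\Pi)/2}.
\end{equation}
For \(1\le s\le N\), at most \((eN/s)^s\) subsets of \([N]\) have size at most \(s\).

\section{The tagged channel and a criterion for nonadditivity}\label{sec:channel}

\subsection{The Bell-state output}

The following is Hastings' two-copy estimate with the tags included.

\begin{lemma}[Two-copy bound]\label{lem:two-copy}
Let \(\mc K\) be finite-dimensional, and let \(\Omega\in\mc K\otimes\overline{\mc K}\) be the
canonical maximally entangled vector. For every unitary tuple \(\bU\), the output \(\rho\) of
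\(\Phi^\bU\otimes\overline{\Phi^\bU}\) on \(\Omega\) satisfies
\[
  H(\rho)\le2\log k-\frac{\log q}k.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:isometry}, the joint state of the two environments is the uniform mixture of the
\(k^2\) unit vectors
\[
  (U_i\otimes\overline U_j)\Omega\otimes v_i\otimes v_j,
\]
and it has the same entropy as \(\rho\). Since \((U_i\otimes\overline U_i)\Omega=\Omega\), the
terms with \(i=j\) combine into a state of rank at most \(q^4\), with weight \(1/k\). Every
other term is pure and has weight \(1/k^2\). By \eqref{eq:entropy} and \(k=q^5\),
\[
  H(\rho)\le\frac1k\bigl(\log q^4+\log k\bigr)+\Bigl(1-\frac1k\Bigr)\log k^2
  =2\log k-\frac{\log q}k.\qedhere
\]
\end{proof}

\subsection{The one-copy output}

Call \(\bU\) \emph{admissible} if \(\delta(\bU)\le q/4\). A permutation tuple \(\bs\) is
admissible if its unitaries on \(\mc K_\bs\) are.

\begin{proposition}[Admissibility implies nonadditivity]\label{prop:criterion}
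If \(\bU\) is admissible, then \(\MOE(\Phi^\bU)\ge\log k-1/k\). If in addition \(\mc K\) is
finite-dimensional, the state \(\rho\) of Lemma~\ref{lem:two-copy} satisfies
\[
  2\MOE(\Phi^\bU)-H(\rho)\ge\frac{\log q-2}k>\frac{14}k.
\]
\end{proposition}

\begin{proof}
The output \(\eta\) of a unit vector \(x\) has entries
\(\eta_{ji}=\ip{v_i}{v_j}\ip{U_ix}{U_jx}/k\). Its diagonal entries equal \(1/k\), so
\eqref{eq:tags} gives
\[
  \Tr\eta^2\le\frac1k+\frac1{k^2}\Bigl(\frac{4\delta(\bU)}q\Bigr)^2
  \le\frac1k\Bigl(1+\frac1k\Bigr).
\]
By convexity and continuity, this holds for the output of every state. Now
\eqref{eq:entropy} gives \(H(\eta)\ge\log k-1/k\). The second assertion follows from
Lemma~\ref{lem:two-copy} and \(\log q=24\log2>16\).
\end{proof}

\section{The one-copy estimate and finite-dimensional nonadditivity}\label{sec:permutations}

\subsection{Random permutations}\label{subsec:random}

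In this subsection \(N\ge k^7\). We write \(\one_S\) for the indicator of \(S\subseteq[N]\),
and \(x^\circ\) for the projection of a vector \(x\) onto \(\one^\perp\). The first lemma says
that a random set is nearly orthogonal to the span of a few centered indicators.

\begin{lemma}[One random set]\label{lem:one-set}
Let \(1\le s\le N\), \(h:=\log(eN/s)\), and \(\theta:=h/(6\ell)\). Let \(\Pi\) be the
orthogonal projection of \(\mb R^N\) onto the span of at most \(k\) vectors \(\one_T^\circ\),
each with \(|T|\le s\). If \(R\) is a uniform \(s\)-element subset of \([N]\), then
\[
  \mb E\exp\bigl(\theta\|\Pi\one_R\|^2\bigr)\le e^{s/k}.
\]
\end{lemma}

\begin{proof}
\emph{Small sets: \(s\le N/k^5\).} Let \(W\) be the union of the sets \(T\), so that
\(|W|\le ks\le N/2\). Every vector in the range of \(\Pi\) is constant outside \(W\). Hence
\[
  \|\Pi\one_R\|^2\le|R\cap W|+\frac{|R\setminus W|^2}{N-|W|}\le|R\cap W|+\frac{2s^2}N.
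\]
A fixed \(m\)-element set lies in \(R\) with probability at most \((s/N)^m\). Expanding the
product therefore gives
\[
  \mb Ee^{\theta|R\cap W|}
  =\mb E\prod_{u\in W}\bigl(1+(e^\theta-1)\one_R(u)\bigr)
  \le\bigl(1+e^\theta s/N\bigr)^{ks}.
\]
Since \(\theta\le h/2\), we have \(e^\theta\le2\sqrt{N/s}\). Thus
\[
  \log\mb E\exp\bigl(\theta\|\Pi\one_R\|^2\bigr)
  \le(ke^\theta+2\theta)\frac{s^2}N
  \le2ke^\theta\frac{s^2}N
  \le4ks\sqrt{s/N}\le\frac{4s}{k^{3/2}}\le\frac sk.
\]

\emph{Large sets: \(s>N/k^5\).} Now \(h\le1+5\log k\le6\ell\), so \(\theta\le1\). Let
\(z\in\{0,1\}^N\) have independent coordinates of mean \(s/N\), and let \(g\) be an
independent standard Gaussian vector in the range of \(\Pi\). Then \(\ip g{\mb Ez}=0\),
because \(g\perp\one\). By \eqref{eq:gaussian} and Hoeffding's lemma,
\[
  \mb E_ze^{\|\Pi z\|^2}
  =\mb E_g\mb E_ze^{\sqrt2\ip g{z-\mb Ez}}
  \le\mb E_ge^{\|g\|^2/4}\le2^{k/2}.
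\]
The most likely value of \(\sum_uz_u\) is \(s\), so this value has probability at least
\(1/(N+1)\). Conditioned on it, \(z\) has the law of \(\one_R\). Consequently,
\[
  \mb E\exp\bigl(\theta\|\Pi\one_R\|^2\bigr)\le(N+1)2^{k/2}\le\exp(N^{1/7})\le e^{s/k}.
\]
Here we used \(N\ge k^7=2^{840}\), which gives \(\log(N+1)\le N^{1/7}/2\) and
\(k\le N^{1/7}\le N/k^6<s/k\).
\end{proof}

For a \(k\)-tuple \(\bs\) of permutations of \([N]\), define the sesquilinear map
\[
  B(x,y):=\bigl(\ip{P_ix^\circ}{P_jy^\circ}\bigr)_{i\ne j}\in\mb C^{k(k-1)},
  \qquad x,y\in\mb C^N.
\]

\begin{lemma}[All pairs of sets]\label{lem:all-sets}
If the \(\sigma_i\) are independent and uniform, then with probability at least \(1-2/N\),
\begin{equation}\label{eq:sets}
  \|B(\one_S,\one_T)\|\le49\ell\sqrt{|S|\,|T|}\qquad\text{for all }S,T\subseteq[N].
\end{equation}
\end{lemma}

\begin{proof}
Exchanging \(S\) and \(T\) only permutes the entries of \(B(\one_S,\one_T)\). It thus suffices
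to consider pairs with \(1\le|T|\le|S|=s\). For such a pair, let \(\Pi_i\) be the projection
onto the span of the vectors \(P_j\one_T^\circ\) with \(j<i\), and put
\[
  X:=\sum_i\|\Pi_iP_i\one_S\|^2.
\]
Define \(X'\) in the same way with \(j>i\).

The projection \(\Pi_i\) depends only on the \(\sigma_j\) with \(j<i\), and \(\sigma_i(S)\) is
a uniform \(s\)-element set independent of them. Applying Lemma~\ref{lem:one-set}
conditionally, \(k\) times, gives \(\mb Ee^{\theta X}\le e^s\). Since \(h\ge1\), Markov's
inequality yields
\[
  \Pr\{X>24\ell s\}\le e^{s-4hs}\le e^{-3hs}.
\]
The same holds for \(X'\), by reversing the order. For each \(s\) there are at most
\(e^{2hs}\) pairs. Hence \(X+X'\le48\ell|S|\) for all pairs, except with probability at most
\[
  2\sum_{s=1}^N\Bigl(\frac s{eN}\Bigr)^s\le\frac2N\sum_{s\ge1}se^{-s}<\frac2N.
\]

Fix a tuple outside this exceptional event. Let \(K\) be the least constant that can replace
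\(49\ell\) in \eqref{eq:sets}. The Gram matrix of the vectors \(P_j\one_T^\circ\) has diagonal
entries at most \(|T|\), and its off-diagonal entries form \(B(\one_T,\one_T)\). Its operator
norm is therefore at most \((1+K)|T|\). In other words,
\[
  \sum_j|\ip w{P_j\one_T^\circ}|^2\le(1+K)|T|\,\|w\|^2\qquad\text{for every }w.
\]
For \(j<i\), the \((i,j)\) entry of \(B(\one_S,\one_T)\) equals \(\ip w{P_j\one_T^\circ}\) with
\(w=\Pi_iP_i\one_S\). Summing over \(i\), and treating \(j>i\) in the same way, we obtain
\[
  \|B(\one_S,\one_T)\|^2\le(1+K)|T|\,(X+X')\le48\ell(1+K)|S|\,|T|.
\]
Thus \(K^2\le48\ell(1+K)\), and so \(K\le48\ell+1\le49\ell\).
\end{proof}

\begin{lemma}[From sets to vectors]\label{lem:vectors}
A tuple \(\bs\) satisfying \eqref{eq:sets} has \(\mc K_\bs=\one^\perp\) and is admissible.
\end{lemma}

\begin{proof}
Each entry \(|\sigma_i(S)\cap\sigma_j(T)|-|S||T|/N\) of \(B(\one_S,\one_T)\) is a difference
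of two numbers between \(0\) and \(\min\{|S|,|T|\}\). Hence
\begin{equation}\label{eq:trivial}
  \|B(\one_S,\one_T)\|\le k\min\{|S|,|T|\}.
\end{equation}
Let \(x,y\) be unit vectors with nonnegative entries, and put \(S_a=\{u:x_u>a\}\) and
\(T_b=\{u:y_u>b\}\). Then
\[
  B(x,y)=\int_0^\infty\!\!\int_0^\infty B(\one_{S_a},\one_{T_b})\,da\,db,
  \qquad
  \int_0^\infty a|S_a|\,da=\int_0^\infty b|T_b|\,db=\frac12.
\]
By \eqref{eq:trivial}, the region \(a\le b/k\) contributes at most
\(\int_0^\infty(b/k)\,k|T_b|\,db=1/2\) to the norm. So does the region \(b\le a/k\). By
\eqref{eq:sets} and the arithmetic--geometric mean inequality, the remaining region
contributes at most
\[
  \frac{49\ell}2\iint_{1/k<a/b<k}\Bigl(\frac ab|S_a|+\frac ba|T_b|\Bigr)da\,db
  =49\ell\log k.
\]
Thus \(\|B(x,y)\|\le1+49\ell\log k\le50\ell^2\).

A complex unit vector can be written as \(x=x_1-x_2+\mathrm ix_3-\mathrm ix_4\), where the
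\(x_r\) have nonnegative entries and \(\sum_r\|x_r\|^2=1\). Then \(\sum_r\|x_r\|\le2\), so
\[
  \|B(x,x)\|\le200\ell^2=2{,}880{,}000<2^{22}=q/4.
\]
A common fixed unit vector in \(\one^\perp\) would give \(\|B(x,x)\|^2=k(k-1)\), so there is
none. Hence \(\mc K_\bs=\one^\perp\), and the last display says that \(\bs\) is admissible.
\end{proof}

\subsection{Deterministic permutations and the proof of the main result}
\label{subsec:deterministic}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (iv) follows from Lemmas~\ref{lem:all-sets} and~\ref{lem:vectors} and
Proposition~\ref{prop:criterion}.

For the other parts, let \(\bp=(\pi_i)_{i\in\mb Z_k}\) be the lexicographically first tuple of
permutations of \([k^7]\) that satisfies \eqref{eq:sets}. It exists by
Lemma~\ref{lem:all-sets} and is admissible by Lemma~\ref{lem:vectors}. On the set
\(\mb Z_k\times[k^7]\), which has size \(N_0:=k^8=2^{960}\), define
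\[
  \alpha(j,u):=(j,\pi_j(u)),\qquad\beta(j,u):=(j+1,u).
\]
The tuple \eqref{eq:two-generators} is then \(\sigma_i(j,u)=(j,\pi_{i+j}(u))\). Its unitaries
on \(\mc K_\bs\) form a direct sum of \(k\) relabeled copies of those of \(\bp\). Relabeling
does not change \(\delta\). By the triangle inequality, \(\delta\) of a direct sum is at most
its largest value on a summand. So \(\bs\) is admissible.

For \(N_0\le N\le\infty\), let \(\alpha\) and \(\beta\) act on \(r=\lfloor N/N_0\rfloor\)
disjoint copies of this set inside \([N]\), and let them fix any remaining points. Here
\([\infty]=\mb N\). Let \(\Phi_N\) be the channel they generate. For \(2\le N<N_0\), use a
transposition and the identity instead.

For \(N\ge N_0\), the input space of \(\Phi_N\) is a direct sum of \(r\) copies of
\(\mc K_\bs\), and the Heisenberg maps satisfy \(\Gamma_N(A)=\Gamma_{N_0}(A)\otimes I_r\). All
these channels therefore have the same set of outputs, and
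\[
  \MOE(\Phi_N)=\MOE(\Phi_{N_0})=\MOE(\Phi_\infty)\qquad(N\ge N_0).
\]
Use the maximally entangled vector of the first copy of \(\mc K_\bs\) as the two-copy input.
Its output \(\rho_\infty\) is the same for all \(N_0\le N\le\infty\).
Proposition~\ref{prop:criterion} gives \(H(\rho_\infty)<2\MOE(\Phi_{N_0})-14/k\). This proves
(i) and (ii).

After squaring, \eqref{eq:sets} is a finite list of inequalities between rational numbers.
Exhaustive search therefore finds \(\bp\) in time independent of \(N\). The algorithm then
writes down the two permutations of \([N]\), the projection onto the input space, and the
\(k^2\) matrices \(\ip{v_i}{v_j}P_i^*P_j/k\) of \eqref{eq:channel}. These matrices are block
diagonal, with rational blocks drawn from a fixed finite list. This takes time polynomial in
\(N\), which proves (iii).
\end{proof}

\subsection{A variant with a free limit}\label{subsec:free}

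We close with a complement to the theorem. Let \(\alpha,\beta\) be the generators of the free
group \(F_2\), acting on \(F_2\) by left multiplication. Then \eqref{eq:channel} and
\eqref{eq:two-generators} define a map \(\Gamma_\free\) into the group von Neumann algebra
\(\mc L(F_2)\), which we take as the input algebra of a channel \(\Phi_\free\). Let \(\tau\) be
its faithful canonical trace. Let \(\rho_\free\) be the output of
\(\Phi_\free\otimes_{\max}\overline\Phi_\free\) on the state
\(x\otimes\overline y\mapsto\tau(xy^*)\), which comes from the commuting left and right regular
representations. We approximate \(\Phi_\free\) by adapting the damping operator of Shou and
Gorshkov~\cite{SG}.

\begin{proposition}[Free limit]\label{prop:free}
One has \(H(\rho_\free)<2\MOE(\Phi_\free)-14/k\). For large \(N\), a deterministic
polynomial-time algorithm produces a channel \(\Psi_N\) from two permutations of \([N]\) and a
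damping matrix that is a rational function of them. These channels satisfy
\(\MOE(\Psi_N)\to\MOE(\Phi_\free)\), and the Bell-state outputs of
\(\Psi_N\otimes\overline\Psi_N\) converge to \(\rho_\free\).
\end{proposition}

Thus Theorem~\ref{thm:main} also holds with \(\Phi_\infty=\Phi_\free\) if damping is allowed:
use \(\Phi_N\) up to a sufficiently large fixed threshold and \(\Psi_N\) beyond it.

\begin{proof}
We start with the standard proof that \(F_2\) is residually finite. Let \(G_p\) be the
symmetric group of the ball of radius \(4kp\) in \(F_2\). Extend the partial maps that
\(\alpha,\beta\) induce on this ball to elements of \(G_p\). A nontrivial reduced word of
length at most \(4kp\) moves the center of the ball, so it is nontrivial in \(G_p\).

Take the largest \(p\) with \(|G_p|\le N\); then \(p\to\infty\), and we assume \(p\ge2\). Let
\(G_p\) act by left multiplication on \(\lfloor N/|G_p|\rfloor\) copies of itself. Let
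\(\Lambda_N\) be the map \eqref{eq:channel} on the space of all functions on these copies,
with normalized trace \(\tau_N\). Each \(\sigma_i\) has length less than \(2k\). Hence a
product of at most \(p\) operators \(\Lambda_N(A)\) has the same trace as its free
counterpart.

A Bell-state output is determined by the traces \(\tau_N(\Lambda_N(A)\Lambda_N(A')^*)\), so
that of \(\Lambda_N\) equals \(\rho_\free\). Lemma~\ref{lem:two-copy} therefore bounds
\(H(\rho_\free)\). In \(F_2\), the elements \(\beta^{-i}\alpha\beta^i\) freely generate a
subgroup. Haagerup's inequality \cite[Lemma~1.4]{Haagerup} for words of length two states that
their unitaries satisfy
\[
  \Bigl\|\sum_{i\ne j}c_{ij}U_i^*U_j\Bigr\|\le3\Bigl(\sum_{i\ne j}|c_{ij}|^2\Bigr)^{1/2}
  \qquad(c_{ij}\in\mb C).
\]
So \(\delta\le3\), and Proposition~\ref{prop:criterion} gives
\(\MOE(\Phi_\free)\ge\log k-1/k\). The first assertion follows.

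Enumerate the positive definite matrices in \(M_k(\mb Q[\mathrm i])\) as \(A_1,A_2,\ldots\), in
order of bit length. Put
\[
  Y:=\frac1{p^2}\sum_{m=1}^p\frac{\Lambda_N(A_m)^p}{\tau_N(\Lambda_N(A_m)^p)},\qquad
  D:=(I+Y)^{-1},
\]
and let \(\Psi_N\) be the channel of the unital completely positive map
\[
  \Lambda_N'(A):=D\Lambda_N(A)D+\tr_k(A)(I-D^2).
\]
These matrices can be computed exactly in time polynomial in \(N\).

Since \(0\le I-D\le Y\) and \(\tau_N(Y)=1/p\), we have
\(\tau_N|\Lambda_N'(A)-\Lambda_N(A)|\le4\|A\|/p\). Both maps are contractions, so all mixed
moments of the operators \(\Lambda_N'(A)\) converge to those of the \(\Gamma_\free(A)\). This
gives the convergence of the Bell-state outputs. As \(\tau\) is faithful, it also gives
\(\liminf_N\|\Lambda_N'(A)\|\ge\|\Gamma_\free(A)\|\).

For the reverse bound, let \(A=A_m\) with \(m\le p\), and put
\(c=p^{2/p}\|\Gamma_\free(A)\|\). Then \(p^2\tau_N(\Lambda_N(A)^p)\le c^p\), so
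\((\Lambda_N(A)/c)^p\le Y\). The inequality \(t\le1+t^p/p\) for \(t\ge0\) now gives
\(\Lambda_N(A)\le c(I+Y/p)\). Also \(DYD\le I\) and
\(\tr_k(A)=\tau(\Gamma_\free(A))\le c\). Hence
\[
  0\le\Lambda_N'(A)\le c(D^2+I/p)+c(I-D^2)=c(1+1/p)I.
\]
Thus the top of the spectrum of \(\Lambda_N'(A)\) converges to that of \(\Gamma_\free(A)\) for
every \(A=A_m\). As functions of a self-adjoint \(A\), these spectral edges are the support
functions of the compact convex sets of outputs. They are \(1\)-Lipschitz and commute with
adding scalars, so they converge uniformly on bounded sets. The output sets therefore converge
in Hausdorff distance, and continuity of \(H\) gives \(\MOE(\Psi_N)\to\MOE(\Phi_\free)\).
\end{proof}

\section*{Disclosure of AI usage}
This paper was written by an AI system. None of its proofs relies on a computer calculation.

\end{document}
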